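# When does compactness ensure convergence of SDP relaxations for robust polynomial optimization? A characterization of ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite programming (SDP) hierarchy obtained by dualizing the constraints of a robust polynomial optimization problem, with no ball constraint added. The uncertainty is affine and ranges over bounded sets described by strictly feasible convex quadratic inequalities. With at least two decision variables, the hierarchy converges for all problems with a nonempty compact feasible set if and only if there is a single robust constraint and its uncertainty set is an ellipsoid. For every intersection of ellipsoids that is not an ellipsoid, even a smooth one, the hierarchy can fail to give any finite bound for a problem in one decision variable. Products of the constraints restore convergence. We give upper and lower bounds on the number of factors required, which coincide in several standard cases.

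*Keywords:* Robust optimization; Polynomial optimization; Semidefinite relaxations; Positivstellensatz; Ellipsoidal uncertainty

## 1. Introduction

This paper is concerned with the problem

$$
(RP)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i^0(x)+\sum_{j=1}^s u_j\, g_i^j(x)\le 0\quad \forall u\in\mathcal U_i,\ i=1,\dots,m,
$$

where $f$ and the $g_i^j$ are polynomials, $s\ge1$, and

$$
\mathcal U_i=\{u\in\mathbb R^s:\varphi_i^l(u)\le0,\ l=1,\dots,q\},\qquad \varphi_i^l(u)=\tfrac12u^TB_i^lu+(b_i^l)^Tu+\beta_i^l,\quad B_i^l\succeq0. \tag{1}
$$

Such sets include the balls, boxes and intersections of ellipsoids that are common in robust optimization [1]. We write $K$ for the feasible set of $(RP)$.

Chieu, Jeyakumar and Li [3] derived a convergent SDP hierarchy for $(RP)$ from the matrix Putinar theorem [12]. They assume that $(RP)$ is *regular*, meaning that some convex combination of $f$ and one scenario of each constraint is coercive. Compactness of $K$ does not imply this. If a bound on $K$ is known, adding a ball constraint makes the problem regular. We ask what happens when the relaxations are formed from the data alone: *for which uncertainty sets is compactness of $K$ enough?*

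Without uncertainty, the corresponding question is well understood. Schmüdgen [13] showed that compactness suffices if all products of the constraints are used. Jacobi and Prestel [6] showed that just over half of the products are enough. In particular, two constraints need no products, although three may. In one variable no products are needed [10,11]. Compactness also suffices for linear matrix inequalities [8].

These results do not settle the robust case, because $K$ can be compact while every finite set of scenarios leaves it unbounded (Example 4.1). The recent denominator-free certificates for universally quantified constraints [4,5] and for affine parameters [14] take an Archimedean condition as a hypothesis. To our knowledge, the dependence of that condition on the shape of the uncertainty set has not been studied.

Our results assume that each $\mathcal U_i$ is bounded and has a Slater point.

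- For $n\ge2$, compactness of $K$ always ensures convergence if and only if $m=1$ and $\mathcal U_1$ is an ellipsoid (Theorem 3.1).
- For any other intersection of ellipsoids, failure occurs already for $n=1$, in contrast with the case without uncertainty. No corner in the uncertainty set is needed.
- The number of factors needed in products of the constraints is bounded below by the dimensions of the normal cones of the $\mathcal U_i$. It is bounded above by the numbers of simultaneously active inequalities (Theorem 3.2). For $m$ ellipsoids it is exactly $m$.

We use the semiordering method of [6]. The new steps are a reduction of each robust constraint to a few scalar sign conditions, and two constructions that turn a corner, or a junction between two quadrics, into a counterexample.

Section 2 defines the relaxations and proves convergence. Section 3 gives the counterexamples and the main theorems. Section 4 contains two examples, and Section 5 concludes.

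## 2. Convergent relaxations & compact feasible sets

We write $\langle A,B\rangle=\mathrm{Tr}(AB)$ and $\|v\|_B^2=v^TBv$. An ellipsoid is an invertible affine image of the closed unit ball. An SOS matrix is a polynomial matrix of the form $Q^TQ$. For a symmetric polynomial matrix $H$, let $M(H)$ consist of all $\sigma+\langle R,H\rangle$ with $\sigma$ a sum of squares and $R$ an SOS matrix.

**Lemma 2.1** (Matrix Putinar theorem [12]; see [3, Lemma 2.1]). *Suppose that $\{p\ge0\}$ is compact for some $p\in M(H)$. Then every polynomial that is positive on $\{H\succeq0\}$ belongs to $M(H)$.*

A *semiordering* of a field $F\supseteq\mathbb R$ is a subset $T$ with

$$1\in T,\quad T+T\subseteq T,\quad F^2T\subseteq T,\quad T\cup-T=F,\quad T\cap-T=\{0\}.$$

It is an ordering if it is also closed under products. A sum of elements of $T$ vanishes only if every term does. Besides Tarski's transfer principle, we use three standard facts.

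- **(F1)** Let $M$ be a quadratic module in a commutative $\mathbb R$-algebra $A$, with $-1\notin M$. Then, for some prime ideal $\mathfrak p$, the image of $M$ lies in a semiordering of the fraction field of $A/\mathfrak p$ [10,11, Chapter 5].
- **(F2)** If no ordering of $F$ makes all of $\delta_1,\dots,\delta_r$ nonnegative, then $-1$ is a combination of the products $\delta_J=\prod_{j\in J}\delta_j$ with sums of squares as coefficients [11, Chapter 1].
- **(F3)** An isotropic Pfister form has a totally isotropic subspace of half its dimension [9, Chapter X].

**Assumption 2.1.** The set $K$ is nonempty. Each $\mathcal U_i$ is bounded and contains a point $\tilde u_i$ with $\varphi_i^l(\tilde u_i)<0$ for all $l$.

This assumption holds throughout. Put $h_i(x,u)=-g_i^0(x)-\sum_ju_jg_i^j(x)$, and define symmetric matrices $W_i$ by

$$
L_i(x,\lambda,u):=h_i(x,u)+\sum_{l=1}^q\lambda_i^l\varphi_i^l(u)=\begin{pmatrix}1\\u\end{pmatrix}^{T}W_i(x,\lambda)\begin{pmatrix}1\\u\end{pmatrix}.
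$$

By Lagrangian duality, $x\in K$ if and only if $W_1,\dots,W_m\succeq0$ for some $\lambda\ge0$. As in [7], we include a level constraint. Fix $c$ such that $K_c=\{x\in K:f(x)\le c\}$ is nonempty, and set

$$G(x,\lambda)=\operatorname{diag}\big(c-f,\ \operatorname{diag}(\lambda),\ W_1,\dots,W_m\big).$$

For $\kappa\ge1$, consider the semidefinite programs

$$
(D_k^\kappa)\qquad \sup\Big\{\gamma:\ f-\gamma=\sigma+\sum_{j=1}^\kappa\langle R_j,G^{\otimes j}\rangle\Big\}.
$$

Here $\sigma$ is a sum of squares and the $R_j$ are SOS matrices in $(x,\lambda)$, all of degree at most $2k$. The *basic hierarchy* is the case $\kappa=1$; larger $\kappa$ allows products of up to $\kappa$ constraints. We say that $(D^\kappa)$ *converges* if $\operatorname{val}(D_k^\kappa)\to\min(RP)$ as $k\to\infty$.

The values $\operatorname{val}(D_k^\kappa)$ are nondecreasing lower bounds. Let $M_\kappa=M(\operatorname{diag}(G,G^{\otimes2},\dots,G^{\otimes\kappa}))$. By Lemma 2.1, $(D^\kappa)$ converges as soon as $\{p\ge0\}$ is compact for some $p\in M_\kappa$.

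Let $\alpha_i$ be the largest number of inequalities in (1) that are active at one point of $\mathcal U_i$. Let $\nu_i$ be the largest rank of the active gradients, that is, the largest dimension of a normal cone of $\mathcal U_i$. Thus $1\le\nu_i\le\alpha_i\le q$. Define

$$
r_i=\begin{cases}2&\text{if }\mathcal U_i\text{ is an ellipsoid},\\ \min\{q+1,\ \alpha_i+2\}&\text{otherwise.}\end{cases}
$$

The first lemma adapts an argument of Berr and Wörmann [2].

**Lemma 2.2.** *Let $N>0$, and suppose that $\{p\ge0\}$ is noncompact for every $p\in M_\kappa$. Then there are a field $F\supseteq\mathbb R$, a semiordering $T$ and a point $(\bar x,\bar\lambda)$ over $F$ such that:*

1. *$\|\bar x\|^2-N$ is a square in $F$;*
2. *$T$ contains every product of at most $\kappa$ elements of*
$$\mathcal D=\Big\{\sum_j\xi_j^TG(\bar x,\bar\lambda)\xi_j:\ \xi_j\text{ vectors over }F\Big\}.$$

**Proof.** Put $M=M_\kappa$ and $\rho=\|x\|^2$, and write $a\le b$ for $b-a\in M$. Let $\mathcal B$ be the set of polynomials $a$ with $\pm a\le\sigma$ for some $\sigma=C(1+\rho)^j$, $C\ge1$. This is a vector space containing $1,x_1,\dots,x_n$. The identities

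$$
2\sigma(\sigma^2-a^2)=(\sigma+a)^2(\sigma-a)+(\sigma-a)^2(\sigma+a),\qquad \sigma^3-a^2=\sigma(\sigma^2-a^2)+(\sigma-1)a^2
$$

show that $\mathcal B$ is closed under squaring, so it is an algebra. Moreover, $0\le\lambda_i^l$ and $\sum_l|\varphi_i^l(\tilde u_i)|\lambda_i^l\le h_i(x,\tilde u_i)$. Hence $\mathcal B=\mathbb R[x,\lambda]$.

Suppose that $-1=a_0+(\rho-N)a_1$ with $a_0,a_1\in M$. Then $1\le Na_1$ and $\rho a_1\le Na_1$. Multiplying by powers of $\rho$ gives

$$\rho^j\le N\rho^ja_1\le N^{j+1}a_1\qquad\text{for all }j.$$

Choose $\sigma$ as above with $a_1\le\sigma$ and $\|\lambda\|^2\le\sigma$. Then $p=(N^{j+1}+1)\sigma-\rho^j-\|\lambda\|^2$ lies in $M$, and $\{p\ge0\}$ is compact for large $j$. This contradiction shows that $-1\notin M+(\rho-N)M$.

Now let $A=\mathbb R[x,\lambda][w]/(w^2-\rho+N)$. Let $M'$ be the quadratic module of $A$ generated by all $\xi^TG^{\otimes j}\xi$ with $j\le\kappa$ and $\xi$ over $A$. In the basis $1,w$ of $A$, the coefficient of $1$ of any element of $M'$ lies in $M+(\rho-N)M$. So $-1\notin M'$, and (F1) provides $F$, $T$ and $(\bar x,\bar\lambda)$.

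Property 1 is clear. Property 2 follows by clearing denominators and taking Kronecker products of vectors. □

The next lemma is the counting argument of Jacobi and Prestel [6].

**Lemma 2.3.** *Let $r\le2\kappa$, and suppose that a semiordering $T$ of $F$ contains all products of at most $\kappa$ of the elements $\delta_1,\dots,\delta_r$. Then some ordering of $F$ makes every $\delta_j$ nonnegative.*

**Proof.** We may assume that the $\delta_j$ are nonzero. Suppose there is no such ordering. By (F2), the diagonal form in which each $\delta_J$ occurs $2^k$ times is isotropic for large $k$. It is a Pfister form.

More than half of the subsets $J\subseteq\{1,\dots,r\}$ have $|J|\le\kappa$. By (F3), some nonzero isotropic vector is supported on the corresponding coordinates. This is impossible, because their coefficients lie in $T\setminus\{0\}$. □

We now show that a few sign conditions control arbitrarily many, up to a small relative error.

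**Lemma 2.4.** *Let $T$ be a semiordering of $F$, let $a_0,\dots,a_q\in T$, let $1\le\alpha\le q$, and let $\varepsilon>0$ be real. There are $\alpha+2$ combinations of the $a_l$, with sums of squares as coefficients, that have the following property. In every ordering of $F$ in which they are nonnegative,*

$$a_l\ge-\varepsilon a^*\quad\text{for all }l,$$

*where $a^*$ is the $(\alpha+1)$th largest of $|a_0|,\dots,|a_q|$.*

**Proof.** If at most $\alpha+2$ of the $a_l$ are nonzero, take those. Otherwise discard the zeros, which does not change $a^*$. Let $\Lambda$ be the diagonal matrix of the remaining $e$ elements. Then $\xi^T\Lambda\xi\in T\setminus\{0\}$ for every nonzero $\xi\in F^e$.

Fix a real $e\times\alpha$ matrix $V$ whose maximal minors are all nonzero. The matrix $A=V^T\Lambda V$ is invertible. Let $\delta_1,\dots,\delta_\alpha$ be the diagonal entries of a diagonalization of $A$ by congruence. Put

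$$\Pi=I-VA^{-1}V^T\Lambda,\qquad S=\Pi^T\Lambda\Pi=\Lambda-\Lambda VA^{-1}V^T\Lambda .$$

Since $\Pi\ne0$, we have $\operatorname{Tr}S\neq0$ and $\operatorname{Tr}S^2\ne0$. For an integer $k$ to be chosen, set

$$
Y=\frac{\operatorname{Tr}S}{\operatorname{Tr}S^2}\,S,\qquad \delta_{\alpha+1}=\operatorname{Tr}S,\qquad \delta_{\alpha+2}=\operatorname{Tr}\big[(I-Y/e)^kS(I-Y/e)^k\big].
$$

Every $\delta_j$ is a sum of values $\xi^T\Lambda\xi$, as required.

Take an ordering in which all $\delta_j\ge0$, and work in its real closure. Then $A\succ0$, so

$$\xi^TS\xi=\min_\eta\,(\xi+V\eta)^T\Lambda(\xi+V\eta).$$

Taking $\eta=0$ gives $S\preceq\Lambda$. Next choose $\eta$ so that $\xi+V\eta$ vanishes at the $\alpha$ positions where $|a_l|$ is largest. This gives $S\preceq C_Va^*I$, with a real constant $C_V$ depending only on $V$.

The eigenvalues $y_j$ of $Y$ satisfy $\sum y_j=\sum y_j^2\le e$, so $|y_j|\le e$. Since $Y$ is a positive multiple of $S$, Bernoulli's inequality gives

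$$
0\le\sum_jy_j(1-y_j/e)^{2k}\le\sum_jy_j^2-\frac{2k}{e}\sum_{y_j<0}y_j^2 .
$$

In terms of the positive and negative parts of $S$, this says that

$$(2k/e-1)\|S_-\|_F^2\le\|S_+\|_F^2\le e(C_Va^*)^2.$$

For $k$ large, depending only on $e$, $V$ and $\varepsilon$, we conclude that $\Lambda\succeq S\succeq-\varepsilon a^*I$. □

From now on we drop the index $i$ when discussing one constraint. We shall use

$$
z^l(p,u):=-\varphi^l(p)-\nabla\varphi^l(p)^T(u-p)=-\varphi^l(u)+\tfrac12\|u-p\|_{B^l}^2. \tag{2}
$$

For every $p\in\mathbb R^s$, this function is affine in $u$ and nonnegative on $\mathcal U$.

**Lemma 2.5.** *In the setting of Lemma 2.2, for each $i$ there are at most $r_i$ elements of $\mathcal D$ with the following property. Over the real closure of any ordering in which they are nonnegative, $\bar x$ satisfies the $i$th robust constraint.*

**Proof.** Write $h(u)$, $L(u)$ and $\lambda^l$ for the values at $(\bar x,\bar\lambda)$. We use only that $\lambda^l\in\mathcal D$ and that $L(u)\in\mathcal D$ for all $u\in F^s$.

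*Step 1: $q+1$ elements suffice.* Let $B=\sum_l\lambda^lB^l$ be the Hessian of $L$. For $v\in\ker B$,

$$L(\tau v)=L(0)+\tau\nabla L(0)^Tv\in T\qquad\text{for all }\tau\in F.$$

Thus $\nabla L(0)$ is orthogonal to $\ker B$, and $L$ has a critical point $p\in F^s$. Put $\lambda^0=L(p)\in\mathcal D$, $\varphi^0=-1$ and $B^0=0$, so that $z^0=1$. From $L(u)=\lambda^0+\frac12\|u-p\|_B^2$ and (2) we get

$$h(u)=\sum_{l=0}^q\lambda^lz^l(p,u). \tag{3}$$

The inequalities $z^l\ge0$ on $\mathcal U$ transfer to every real closed extension of $\mathbb R$. So $\lambda^0,\dots,\lambda^q$ have the required property.

*Step 2: two elements suffice for an ellipsoid.* Write $\mathcal U=\{\varphi^*\le0\}$ with $\varphi^*$ a strictly convex quadratic. By the S-lemma [1], there are $\tau_l\ge0$ such that each $\tau_l\varphi^*-\varphi^l$ is a sum of squares. Then $\lambda^*=\sum_{l=1}^q\tau_l\lambda^l$ lies in $\mathcal D$, and so does

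$$h(u)+\lambda^*\varphi^*(u)=L(u)+\sum_{l=1}^q\lambda^l(\tau_l\varphi^*-\varphi^l)(u)\qquad(u\in F^s).$$

Apply Step 1 to the single inequality $\varphi^*\le0$.

*Step 3: $\alpha+2$ elements suffice.* Rewrite (3) as $h=\sum_{l=0}^qa_l\zeta_l$, where

$$a_l=\lambda^l(1+\|p\|_{B^l}^2)\in\mathcal D,\qquad \zeta_l=\frac{z^l(p,u)}{1+\|p\|_{B^l}^2}.$$

Since $\mathcal U$ is bounded and $\|p\|_{B^l}^2\le2\|u-p\|_{B^l}^2+2\|u\|_{B^l}^2$, formula (2) yields a real $C\ge1$ with

$$-\varphi^l(u)/C\le\zeta_l\le C\qquad\text{for all }p\in\mathbb R^s,\ u\in\mathcal U.$$

By compactness, there is $\mu\in(0,1]$ such that, at each $u\in\mathcal U$, at most $\alpha$ of the numbers $-\varphi^0(u),\dots,-\varphi^q(u)$ are less than $\mu$. Both statements transfer to real closed extensions.

Apply Lemma 2.4 with $\varepsilon=\mu/((q+1)C^2)<1$. In an ordering where its $\alpha+2$ elements are nonnegative, every $a_l$ is at least $-\varepsilon a^*$. Consequently $\alpha+1$ of the $a_l$ are at least $a^*$. For each $u\in\mathcal U$, one of these has $\zeta_l\ge\mu/C$. Hence

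$$h(u)\ge a^*\mu/C-(q+1)\varepsilon a^*C=0.\qquad\square$$

**Theorem 2.1** (Convergence without regularity). *The hierarchy $(D^\kappa)$ converges in each of the following cases:*

1. *$K$ is compact and $2\kappa\ge\sum_ir_i$;*
2. *$K_c$ is compact and $2\kappa\ge1+\sum_ir_i$.*

**Proof.** Choose $N$ with $\|x\|^2<N$ on $K$ in case 1, and on $K_c$ in case 2. If $(D^\kappa)$ does not converge, Lemma 2.2 applies. Collect the elements given by Lemma 2.5 for all $i$, adding $c-f(\bar x)\in\mathcal D$ in case 2.

There are at most $2\kappa$ of these elements, so Lemma 2.3 makes them all nonnegative in some ordering. Over its real closure, $\bar x$ satisfies the formula defining $K$ (respectively $K_c$), and $\|\bar x\|^2\ge N$. This contradicts the transfer principle. □

**Remark 2.1.** The basic hierarchy also converges for regular problems, in agreement with [3]. If $\psi=\mu_0f-\sum_i\mu_ih_i(\cdot,\hat u_i)$ is coercive, with $\mu_i\ge0$ and $\hat u_i\in\mathcal U_i$, repeat the proof with the single element $\mu_0c-\psi(\bar x)\in\mathcal D$.

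## 3. Failure of convergence & a characterization of ellipsoids

Let $F=\mathbb R(w_1,\dots,w_d)$, and give the variables positive weights that are linearly independent over $\mathbb Q$. Every nonzero $a\in F$ then has a weighted degree and a leading term $\theta w^\beta$, with $\theta\in\mathbb R\setminus\{0\}$ and $\beta\in\mathbb Z^d$. Put $w_0=-w_1\cdots w_d$.

Call $a$ *admissible* if it is zero, or if its leading term is a square times one of $1,w_0,\dots,w_d$. The next lemma uses the standard construction of semiorderings from leading terms [11, Chapter 5].

**Lemma 3.1.** *Let $d\ge2\kappa$, and let $(\bar x,\bar\lambda)$ be a point over $F$. Suppose that:*

- *every $\bar\lambda_i^l$ is admissible;*
- *every $L_i(\bar x,\bar\lambda,\cdot)$ is a combination of squares of affine functions, with admissible coefficients;*
- *$-f(\bar x)$ is admissible and has positive degree.*

*Then $\operatorname{val}(D_k^\kappa)=-\infty$ for every $k$ and every level $c$.*

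**Proof.** For any $\chi:(\mathbb Z/2)^d\to\{\pm1\}$ with $\chi(0)=1$, the set

$$T=\{0\}\cup\{a\ne0:\ \theta\,\chi(\beta)>0\}$$

is a semiordering. Two distinct products $w_J$, $J\subseteq\{0,\dots,d\}$, have the same exponent modulo 2 only if their index sets are complementary. Since $d+1>2\kappa$, we can choose $\chi$ so that $w_J\in T$ whenever $|J|\le\kappa$. Then $T$ contains all products of at most $\kappa$ admissible elements.

The element $c-f(\bar x)$ is admissible, so $G(\bar x,\bar\lambda)$ is a sum of matrices $a\xi\xi^T$ with $a$ admissible. Evaluation at $(\bar x,\bar\lambda)$ therefore maps $M_\kappa$ into $T$. But $\gamma-f(\bar x)\in T\setminus\{0\}$ for every real $\gamma$. Hence $f-\gamma\notin M_\kappa$. □

Our first construction lets one robust constraint imitate $\nu+1$ ordinary constraints.

**Lemma 3.2.** *Let $0\le k\le\nu$ and $a_0,\dots,a_k\in\mathbb R[x]$. There are $p\in\mathcal U$, distinct indices $l_1,\dots,l_k$, and positive sums of squares $\sigma_j\in\mathbb R[x]$ such that*

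$$h(x,u)=a_0(x)+\sum_{j=1}^k\sigma_j(x)a_j(x)z^{l_j}(p,u)$$

*has the following property. If $h(x,\cdot)\ge0$ on $\mathcal U$, then $a_j(x)\ge-1$ for all $j=0,\dots,k$.*

**Proof.** Choose $p$ at which the active gradients have rank $\nu$. The polyhedral cone

$$\mathcal T_0=\{v:\nabla\varphi^l(p)^Tv\le0\text{ for all active }l\}$$

has $\tilde u-p$ in its interior, and its lineality space has codimension $\nu$. Passing repeatedly to a facet gives active indices $l_j$ and faces

$$\mathcal T_j=\mathcal T_{j-1}\cap\nabla\varphi^{l_j}(p)^\perp,\qquad j=1,\dots,k.$$

Pick $v_j\in\mathcal T_{j-1}\setminus\mathcal T_j$, scaled so that $z^{l_j}(p,p+v_j)=1$. Then $z^{l_i}(p,p+v_j)=0$ for $i<j$. By Taylor expansion, there are $C,\tau_0>0$ with

$$u^{(j)}(\tau):=p+\tau v_j+C\tau^2(\tilde u-p)\in\mathcal U\qquad(0\le\tau\le\tau_0).$$

Let $H=C_1(1+\sum_ia_i^2)$ with $C_1\ge\max\{1,1/\tau_0\}$. Put $e_j=2k+1-j$ and $\sigma_j=H^{e_j}$. Evaluate $h$ at $u^{(j)}(\tau)$ for $\tau=H^{1-e_j}\le\tau_0$. We have $e_i+1-e_j\le0$ for $i>j$, and $e_i+2-2e_j\le0$ for all $i$. Therefore

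$$h(x,u^{(j)}(\tau))\le Ha_j+C_2\sum_{i=0}^k|a_i|,$$

where $C_2$ does not depend on $x$ or $C_1$. For $C_1$ large, the last term is at most $H$, which proves the claim for $j\ge1$. For $j=0$, use $h(x,p)=a_0(x)$. □

**Proposition 3.1** (Corners). *Suppose that $2\kappa<\sum_i(\nu_i+1)$ and $n\ge2\kappa$. There is an instance of $(RP)$ with $f=-x_1$ such that $K$ is compact with nonempty interior and $\operatorname{val}(D_k^\kappa)=-\infty$ for all $k$ and $c$.*

**Proof.** Let $d=2\kappa$. Consider the $d+1$ polynomials

$$x_1-2,\ \dots,\ x_d-2,\qquad 4^d-x_1\cdots x_d-\sum_{j>d}x_j^2,$$

which are modelled on the example in [6]. Distribute them among the $m$ constraints, giving at most $\nu_i+1$ to the $i$th, and define $h_i$ by Lemma 3.2. If a constraint receives none, put $h_i=1$.

On $K$, all these polynomials are at least $-1$, so $K$ is compact. They are all positive near $(3,\dots,3,0,\dots,0)$, so $K$ has interior points.

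Take $\bar x=(w_1,\dots,w_d,0,\dots,0)$, where all the polynomials are admissible. In each constraint, put $\bar\lambda^{l_j}=\sigma_j(\bar x)a_j(\bar x)$ and set the other multipliers to zero. These multipliers are admissible. By (2),

$$L(\bar x,\bar\lambda,u)=a_0(\bar x)+\tfrac12\sum_j\bar\lambda^{l_j}\|u-p\|_{B^{l_j}}^2 .$$

Lemma 3.1 now applies. □

Proposition 3.1 says nothing about a single set with smooth boundary. For such sets we use an arc that leaves $\mathcal U$ while staying on one of its quadrics.

**Lemma 3.3.** *Suppose that $\mathcal U$ is not an ellipsoid, and that either $\nu=1$ or all $B^l$ are positive definite. After renumbering, the matrix $[B^1\ b^1]$ has rank $s$. Moreover, there is a rational map $p:[-1,1]\to\mathbb R^s$ without poles such that*

$$
\varphi^1(p(t))\equiv0,\qquad p([0,1])\subseteq\mathcal U,\qquad \varphi^2(p(t))=-\gamma t^e+O(t^{e+1}),
$$

*where $\gamma>0$ and $e$ is odd.*

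**Proof.** Since intervals are ellipsoids, $s\ge2$. The closed sets $\{\varphi^l=0\}$ cover $\partial\mathcal U$. After renumbering, $\varphi^1$ therefore vanishes on $O\cap\partial\mathcal U$ for some open ball $O$ centred at a point $a\in\partial\mathcal U$.

The convex set $O\cap\{\varphi^1<0\}$ misses $\partial\mathcal U$ and meets $\mathcal U$, so it lies in $\mathcal U$. Taking limits, we find that $\mathcal U$ and $E=\{\varphi^1\le0\}$ coincide in $O$.

Suppose that $[B^1\ b^1]$ has rank less than $s$. Then $B^1$ is singular, and $\varphi^1$ vanishes on a line $a+\mathbb Rv$. This line meets $\mathcal U$ in a segment of positive length. At an endpoint $a'$, some $\varphi^l$ changes sign along the line. Being quadratic, it has a simple zero there, so

$$\nabla\varphi^l(a')^Tv\ne0=\nabla\varphi^1(a')^Tv.$$

Slater's condition gives $\nabla\varphi^1(a')\neq0$, and hence $\nu\ge2$. Both alternatives in the hypothesis are contradicted, so the rank is $s$.

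It follows that $E$ is an ellipsoid or a solid elliptic paraboloid. In both cases $\partial E\not\subseteq\mathcal U$: otherwise $\mathcal U$ would equal the ellipsoid $E$ or be unbounded. Join $a$ to a point of $\partial E\setminus\mathcal U$ by a rational arc in $\partial E$. Such an arc is obtained by lifting a segment, using stereographic projection or the graph parametrization of the paraboloid.

The arc starts with a piece inside $\mathcal U$. At its first exit from $\mathcal U$, some constraint, say $\varphi^2$, changes sign and so has a zero of odd order. An affine change of parameter near this point completes the proof. □

**Proposition 3.2** (Junctions). *Suppose that some $\mathcal U_i$ satisfies the hypotheses of Lemma 3.3. For every $n\ge1$, there is an instance of $(RP)$ with $f=-x_1$ such that $K$ is compact with nonempty interior, $\min(RP)=-1$, and $\operatorname{val}(D_k^1)=-\infty$ for all $k$ and $c$.*

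**Proof.** For the other constraints, take $h=1$ and zero multipliers. Let $P(x_1)=p\big(x_1/(1+x_1^2)\big)$, and let $\Delta(x_1)$ be a common denominator of its entries. Set

$$
\ell(x_1)=x_1^{2e+3}\Delta(x_1)^2,\qquad h(x,u)=\ell(x_1)\,z^1(P(x_1),u)+1-\|x\|^2 .
$$

This is a polynomial, affine in $u$.

If $x_1\ge0$, then $\ell\ge0$, $P\in\mathcal U$ and $z^1(P,P)=0$. So $\min_{\mathcal U}h=1-\|x\|^2$. If $x_1<0$, then $\ell\le0$, and $h\le1-\|x\|^2$ on $\mathcal U$. Thus $K$ lies in the unit ball and contains the half with $x_1\ge0$.

Take $d=2$. Give $w_1$ weight $1$ and $w_2$ an irrational weight $\omega\in(e+2,e+3)$. Put $\bar x=(w_1,0,\dots,0)$, and evaluate $P$ and $\ell$ at $w_1$. The entries of $P$ have degree at most $0$.

We have $\nabla\varphi^1(P)=B^1P+b^1$. By the rank condition, there are therefore $\theta\in F$ and $\eta\in F^s$, of degree at most $0$, with

$$\nabla\varphi^2(P)+\theta\nabla\varphi^1(P)=B^1\eta .$$

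Put $\bar\lambda^1=\ell+\theta w_2$ and $\bar\lambda^2=w_2$, and set the remaining multipliers to zero. Expanding at $P$, using $\varphi^1(P)=0$, and completing the square gives

$$
L(\bar x,\bar\lambda,u)=a_0+\frac{\bar\lambda^1}{2}\Big\|u-P+\frac{w_2}{\bar\lambda^1}\eta\Big\|_{B^1}^2+\frac{\bar\lambda^2}{2}\|u-P\|_{B^2}^2,
$$

where

$$
a_0=1-w_1^2+w_2\varphi^2(P)-\frac{w_2^2}{2\bar\lambda^1}\|\eta\|_{B^1}^2 .
$$

Since $\deg\ell\ge2e+3>\omega$, the leading term of $\bar\lambda^1$ is that of $\ell$. So $\bar\lambda^1$ is admissible, as is $\bar\lambda^2$.

The term $w_2\varphi^2(P)$ has degree $\omega-e>2$. The last term of $a_0$ has degree at most $2\omega-2e-3<\omega-e$. The leading term of $a_0$ is therefore

$$-\gamma w_2w_1^{-e}=\gamma w_1^{-e-1}w_0 .$$

Because $e$ is odd, $a_0$ is admissible. Lemma 3.1 applies with $\kappa=1$. □

We can now answer the question of the introduction.

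**Theorem 3.1** (Characterization of ellipsoids). *Fix $n\ge2$ and bounded sets $\mathcal U_1,\dots,\mathcal U_m$ of the form (1) with Slater points. The following are equivalent:*

1. *the basic hierarchy converges for every instance of $(RP)$ with nonempty compact feasible set;*
2. *$m=1$ and $\mathcal U_1$ is an ellipsoid.*

*If condition 2 fails, there is an instance with a linear objective and a compact feasible set with nonempty interior, all of whose basic relaxations have value $-\infty$. If some $\mathcal U_i$ is not an ellipsoid and all its $B_i^l$ are positive definite, such an instance exists even for $n=1$.*

**Proof.** Under condition 2, Theorem 2.1 applies with $\kappa=1$. If $m\ge2$ or $\nu_1\ge2$, then $\sum_i(\nu_i+1)\ge3$ and Proposition 3.1 applies. In the remaining case, $m=\nu_1=1$ and $\mathcal U_1$ is not an ellipsoid, so Proposition 3.2 applies. That proposition also gives the last assertion. □

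For fixed descriptions (1), let $\kappa^*$ be the least $\kappa$ such that $(D^\kappa)$ converges for every $n$ and every instance with nonempty compact feasible set.

**Theorem 3.2** (Number of factors). *For bounded sets (1) with Slater points,*

$$
\Big\lceil\tfrac12\sum_{i=1}^m(\nu_i+1)\Big\rceil\le\kappa^*\le\Big\lceil\tfrac12\sum_{i=1}^mr_i\Big\rceil .
$$

*In particular, the following hold.*

1. *If every $\mathcal U_i$ is an ellipsoid, then $\kappa^*=m$.*
2. *If each $\mathcal U_i$ has a point where all $q$ inequalities are active with independent gradients, then $\kappa^*=\lceil m(q+1)/2\rceil$. This covers the box $\{u_j^2\le1,\ j=1,\dots,s\}$, with $q=s$.*
3. *If the active gradients are independent at every point of every $\mathcal U_i$, then $\kappa^*\le\lceil m(s+2)/2\rceil$ for any $q$. If moreover $m=1$ and $\nu_1$ is even, then $\kappa^*=\nu_1/2+1$.*

**Proof.** The bounds follow from Proposition 3.1 and Theorem 2.1. In the three special cases we have, respectively, $\nu_i=1$, $\nu_i=q$ and $\alpha_i=\nu_i\le s$. □

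**Remark 3.1.** Compactness of $K_c$ alone does not suffice for the basic hierarchy, whatever the uncertainty sets. More generally, let $2\kappa\le\sum_i(\nu_i+1)$. In the proof of Proposition 3.1, take $n=d$, distribute only the polynomials $x_j-2$, and put $f=x_1\cdots x_d$. Then every $K_c$ is compact, while Lemma 3.1 gives the value $-\infty$. For $m$ ellipsoids, the number of factors needed under compactness of $K_c$ is therefore exactly $m+1$.

**Remark 3.2.** The results also hold for the linear matrix inequality form of the dual. Write $B^l=(C^l)^TC^l$ with $C^l$ square, and put

$$A^l(u)=\begin{pmatrix}I&C^lu\\(C^lu)^T&-2(b^l)^Tu-2\beta^l\end{pmatrix}.$$

That dual requires $h=Z_0+\sum_l\langle Z_l,A^l(u)\rangle$ identically in $u$, with $Z_0\ge0$ and $Z_l\succeq0$.

Substituting $\lambda^l=2(Z_l)_{s+1,s+1}$ makes $W$ a sum of congruence transforms of the $Z_l$, modulo these equations. So certificates carry over. The counterexamples carry over because each has the form $h=a_0+\sum_l\bar\lambda^lz^l(p_l,\cdot)$ with admissible coefficients, and $2z^l(p,u)=\xi^TA^l(u)\xi$ for $\xi=(-C^lp,1)$.

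## 4. Examples

**Example 4.1** (The same feasible set, with opposite outcomes). Let $n=m=1$, $f=-x$ and

$$h(x,u)=x^3\big[1+x^2-(x^2-1)u_1-2xu_2\big]+1-x^2 .$$

The bracket equals $(1+x^2)(1-P^Tu)$, where $P=(x^2-1,2x)/(1+x^2)$ is a unit vector.

Over the unit disc, $h$ is minimized at $u=P$ for $x\ge0$ and at $u=-P$ for $x<0$. These minimizers satisfy $u_2\ge0$. Hence the disc and the upper half-disc give the same feasible set $K=[x_-,1]$, with $x_-\in(-1,0)$, and the same optimal value $-1$.

For each fixed scenario, $h(\cdot,u)$ has degree 3 or 5 and a positive leading coefficient. So neither problem is regular, and finitely many scenarios never bound $x$ from above.

For the disc $\|u\|^2-1\le0$, put $\xi=(1+x^2,\,x^2-1,\,2x)^T$. Then $\xi^TW\xi=(1+x^2)^2(1-x^2)$, and

$$1-x=\tfrac12(1-x)^2+\tfrac18(1-x^2)^2(3+x^2)+\tfrac18\,\xi^TW\xi .$$

Thus $(D_3^1)$ is exact.

For the half-disc, add $\varphi^2=-u_2$. Give $w_1$ weight $1$ and $w_2$ an irrational weight in $(3,4)$. Take $\bar x=w_1$, $\bar\lambda^1=w_1^3(1+w_1^2)/2$ and $\bar\lambda^2=w_2$. Then

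$$
L=\bar\lambda^1\Big\|u-P-\Big(0,\frac{w_2}{2\bar\lambda^1}\Big)\Big\|^2+\Big(1-w_1^2-\frac{2w_1w_2}{1+w_1^2}-\frac{w_2^2}{4\bar\lambda^1}\Big).
$$

The second summand has leading term $2w_0/w_1^2$. By Lemma 3.1, every basic relaxation has value $-\infty$.

**Example 4.2** (A smooth intersection of ellipses). Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with sum zero. Put

$$X_l=1+2v_l^Tu,\qquad\varphi^l=\|u\|^2-1-X_l^2/8.$$

Each $\varphi^l$ is strictly convex. We have $X_1+X_2+X_3=3$ and $X_1X_2+X_2X_3+X_3X_1=3(1-\|u\|^2)$.

If $\varphi^1=\varphi^2=0$, then $X_1=\pm X_2$, and these identities give $X_1=X_2\in\{0,16/7\}$. The value $16/7$ violates $\varphi^3\le0$. The value $0$ gives $u=v_3$, where both gradients equal $2v_3$.

By symmetry, $\partial\mathcal U$ is a $C^1$ curve made of arcs of three different ellipses, with $\nu=1$ and $\alpha=2$. For $m=1$, Theorems 3.1 and 3.2 give $\kappa^*=2$. So smoothness does not prevent failure, and the lower bound in Theorem 3.2 can be strict.

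## 5. Conclusion and further research

For bounded, strictly feasible sets of the form (1) and $n\ge2$, compactness of the feasible set can replace regularity in the basic hierarchy exactly when there is one robust constraint with ellipsoidal uncertainty. In every other case, a finite number of factors restores convergence.

We have not determined $\kappa^*$ when the bounds of Theorem 3.2 differ, apart from cases such as Example 4.2. Our convergence proof also gives no bound on the relaxation order. Finally, it would be interesting to know which spectrahedral uncertainty sets share the property of ellipsoids.

## References

[1] A. Ben-Tal, L. El Ghaoui, A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[2] R. Berr, T. Wörmann, Positive polynomials on compact sets, Manuscripta Math. 104 (2001) 135–143.

[3] N.H. Chieu, V. Jeyakumar, G. Li, A convergent hierarchy of SDP relaxations for a class of hard robust global polynomial optimization problems, Oper. Res. Lett. 45 (2017) 325–333.

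[4] F. Guo, J. Wang, Positivstellensätze for polynomial matrices with universal quantifiers, arXiv:2501.03470.

[5] X. Hu, I. Klep, J. Nie, Positivstellensätze and moment problems with universal quantifiers, arXiv:2401.12359.

[6] T. Jacobi, A. Prestel, Distinguished representations of strictly positive polynomials, J. Reine Angew. Math. 532 (2001) 223–235.

[7] V. Jeyakumar, J.B. Lasserre, G. Li, On polynomial optimization over non-compact semi-algebraic sets, J. Optim. Theory Appl. 163 (2014) 707–718.

[8] I. Klep, M. Schweighofer, An exact duality theory for semidefinite programming based on sums of squares, Math. Oper. Res. 38 (2013) 569–590.

[9] T.Y. Lam, *Introduction to Quadratic Forms over Fields*, American Mathematical Society, 2005.

[10] M. Marshall, *Positive Polynomials and Sums of Squares*, American Mathematical Society, 2008.

[11] A. Prestel, C.N. Delzell, *Positive Polynomials*, Springer, 2001.

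[12] C.W. Scherer, C.W.J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, Math. Program. 107 (2006) 189–211.

[13] K. Schmüdgen, The K-moment problem for compact semi-algebraic sets, Math. Ann. 289 (1991) 203–206.

[14] J. Wang, Restricted-multiplier Positivstellensätze for polynomial optimization with affine parameters, arXiv:2609.33697.
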